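# Necessary and Sufficient Conditions for the Differentiability and Approximation of Probability Functions under Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a Gaussian mixture satisfies a smooth inequality that is convex in the random vector. Contador, Pérez-Aros and Vilches proved that this probability is continuously differentiable in the decision when the mixture has bounded parameters, all component means are uniformly strictly feasible, and the gradient of the constraint grows at most exponentially. We replace these three hypotheses by one condition that is necessary and sufficient, for every mixture and every growth bound that is at least linear. For finite mixtures and monotone radial growth bounds, we reduce it to an explicit decay condition and an integral test. We also characterize when the sampled gradients of the spherical radial decomposition converge uniformly. In particular, feasibility of the means can be replaced by integrability of their Mahalanobis distance to a strictly feasible point, and this moment condition is optimal.

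**Keywords:** chance constraints · probability functions · Gaussian mixture models · growth conditions · cone measure

**Mathematics Subject Classification:** 90C15, 65K10, 52A20

## 1 Introduction

In chance-constrained programming, one minimizes a cost over the decisions $x\in\mathbb R^n$ that satisfy
$$\Phi(x):=\mathbb P(g(x,\xi)\le 0)\ge p,\tag{1}$$
where $\xi$ is a random vector in $\mathbb R^m$ and $p$ is a prescribed level. First-order methods need $\Phi$ to be differentiable, and they need a gradient formula that can be sampled.

When the set $\{z:g(x,z)\le0\}$ is bounded, the gradient is classically a surface integral [8]. Unbounded sets are harder. Van Ackooij and Henrion [11] showed that $\Phi$ can be nonsmooth even if $\xi$ is Gaussian and $g$ is smooth and convex in $z$. They restored differentiability under an exponential growth condition, using the spherical radial decomposition. Hantoute, Henrion and Pérez-Aros [5] obtained local Lipschitz continuity for a centered Gaussian vector under the larger bound $\|z\|^{-m}\exp(\|z\|^2/2\sigma^2)$, where $\sigma^2$ is the largest eigenvalue of the covariance.

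The method was extended to elliptical laws in [9]. The results of [12] allow any locally bounded density and any interior point as the center of the decomposition. More recently, [10] gave sufficient conditions for a Lipschitz gradient, and [13] treated rays with infeasible starting points for affine constraints.

The closest work is that of Contador, Pérez-Aros and Vilches [2]. They consider mixtures of the laws $\mathcal N(\mu_c,L_cL_c^\top)$ and a $C^1$ function $g$ that is convex in $z$. For some positive constants, and for $x$ near a given point, they assume:

- **(H1)** $\|\mu_c\|+\|L_c\|\le\eta_0$ for all $c$;
- **(H2)** $g(x,\mu_c)<-\gamma_0$ for almost all $c$;
- **(H3)** $\|\nabla_xg(x,z)\|\le Ae^{b\|z\|}$ for all $z$.

Their main result [2, Theorem 1] is that $\Phi$ is then $C^1$ near that point, with a gradient given by an integral over directions and components. They also prove uniform convergence of its Monte Carlo approximation [2, Theorem 2]. These hypotheses are restrictive. For instance, (H1) excludes Student and Laplace laws. Moreover, a component of weight less than $1-p$ may have an infeasible mean at a decision that satisfies (1).

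All the conditions above are sufficient conditions. Here we determine exactly when the conclusions of [2] hold for the whole class of constraints with a given growth bound and a given set of strictly feasible points. To our knowledge, no such characterization was known, even for one Gaussian component. The positive statements also reach further than the earlier ones. They cover unbounded densities, which [12] excludes, and for anisotropic Gaussian vectors they give continuous differentiability beyond the growth allowed in [5].

Section 2 fixes the setting. Section 3 contains the criterion for differentiability (Theorem 1), its explicit form for finite mixtures (Theorem 2), and the sharp versions of (H1)–(H3) (Theorem 3). Section 4 gives the criterion for Monte Carlo approximation (Theorem 4), and Section 5 contains examples. The theorems are proved in the appendix.

## 2 Notation and Preliminaries

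We write $\mathcal H$ for the $(m-1)$-dimensional Hausdorff measure, $dv$ for surface measure on a unit sphere, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. Matrices carry the operator norm. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive constants.

### 2.1 Gaussian Mixture Models and Admissible Constraints

Let $C$ be a random element of a measurable space, and let $Z\sim\mathcal N(0,I_m)$ be independent of $C$. Let $\mu_c\in\mathbb R^m$ and the invertible matrix $L_c$ depend measurably on $c$, and put
$$\xi=\mu_C+L_CZ .$$
We denote by $h_c$ the density of $\mathcal N(\mu_c,L_cL_c^\top)$. The density of $\xi$ is $f(z):=\mathbb E\,h_C(z)\in(0,\infty]$. It is lower semicontinuous by Fatou's lemma.

Fix a nonempty compact convex set $M\subset\mathbb R^m$. An *envelope* is a continuous function $\psi:\mathbb R^m\to(0,\infty)$ with $\psi(z)\gtrsim1+\|z\|$. This lower bound is used only to prove necessity. An envelope is *monotone radial* if $\psi(z)=\Psi(\|z\|)$ with $\Psi$ nondecreasing. Examples are the *exponential* envelopes $e^{b\|z\|}$, $b>0$, and the *polynomial* envelopes $(1+\|z\|)^k$, $k\ge1$.

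**Definition 1.** Let $U$ be an open subset of some $\mathbb R^n$. A function $g\in C^1(U\times\mathbb R^m)$ is *admissible* for $(M,\psi)$ if it is convex in $z$, negative on $U\times M$, and satisfies $\|\nabla_xg(x,z)\|\le A\psi(z)$ on $U\times\mathbb R^m$ for some constant $A$.

The setting of [2] corresponds to an exponential envelope, with $M$ the closed convex hull of the means after a null set is discarded. If $M$ is a single point, we have the ordinary Slater condition.

Put $K(x):=\{z:g(x,z)\le0\}$. As in [11], convexity gives
$$\langle\nabla_zg(x,z),z-a\rangle\ge-g(x,a)>0\qquad\text{if }g(x,z)=0\text{ and }a\in M.\tag{2}$$

### 2.2 Cone Measures

Let $\mathcal K$ be the family of closed convex sets that have $C^1$ boundary and contain $M$ in their interior. It includes $\mathbb R^m$ and, by (2), every $K(x)$.

Let $K\in\mathcal K$ have outer unit normal $\mathbf n$. For $a\in M$ and an invertible matrix $L$, put $\rho(v):=\sup\{r:a+rLv\in K\}$. The area formula gives, for Borel $u\ge0$,
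$$\int_{\partial K}u(z)\langle z-a,\mathbf n\rangle\,d\mathcal H=|\det L|\int_{\{v\in\mathbb S^{m-1}:\,\rho(v)<\infty\}}u(a+\rho(v)Lv)\,\rho(v)^m\,dv.\tag{3}$$

Fix $z_0\in M$. The *cone measure* of $K$ is $d\nu_K:=\langle z-z_0,\mathbf n\rangle\,d\mathcal H$ on $\partial K$. Its *gauge* is $p_K(z):=\inf\{t>0:z_0+(z-z_0)/t\in K\}$. We write $K_j\to K$ if $p_{K_j}\to p_K$ pointwise, and continuity on $\mathcal K$ refers to such sequences. Our criterion concerns the weighted surface area
$$\Pi(K):=\int\psi f\,d\nu_K\in[0,\infty].\tag{4}$$
Note that $\Pi(\mathbb R^m)=0$.

### 2.3 Spherical Radial Decomposition about Feasible Points

Since the means may be infeasible, we start the rays of component $c$ at an *anchor* $a_c\in M$, chosen measurably. This is an instance of directional simulation [1, 3] and of conditional Monte Carlo (see, e.g., [4]). Put
$$\beta_c:=L_c^{-1}(\mu_c-a_c),\qquad R:=\|Z+\beta_C\|,\qquad V:=(Z+\beta_C)/R,$$
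so that $\xi=a_C+RL_CV$. Given $C=c$ and $V=v$, the variable $R$ has the density
$$\chi_s(r)\propto r^{m-1}e^{-(r-s)^2/2}\quad(r>0),\qquad s=\langle\beta_c,v\rangle .$$
For admissible $g$, define
$$\rho_c(x,v):=\sup\{r:a_c+rL_cv\in K(x)\},\qquad e_c(x,v):=\int_0^{\rho_c(x,v)}\chi_s(r)\,dr .$$
Then $\Phi(x)=\mathbb E\,e_C(x,V)$. If $a_c=\mu_c$, this is the decomposition of [2].

Where $\rho=\rho_c(x,v)$ is finite, (2) and the implicit function theorem give
$$\nabla_xe_c(x,v)=-\rho\,\chi_s(\rho)\,\frac{\nabla_xg(x,z)}{\langle\nabla_zg(x,z),z-a_c\rangle},\qquad z=a_c+\rho L_cv.\tag{5}$$
Where $\rho=\infty$, we set $\nabla_xe_c(x,v):=0$.

## 3 Gradient of Probability Functions: Exact Conditions

The gradient formula under study is
$$\nabla\Phi(x)=\mathbb E\,\nabla_xe_C(x,V)=-\int_{\partial K(x)}\frac{\nabla_xg(x,z)}{\|\nabla_zg(x,z)\|}\,f(z)\,d\mathcal H(z).\tag{6}$$
Applying (3) to each component and using Fubini's theorem shows that the last two expressions converge absolutely together, and are then equal. Thus (6) does not depend on the anchors.

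**Definition 2.** *Property (D)* holds for $(M,\psi)$ if, for every admissible $g$, the function $\Phi$ is $C^1$ on $U$ and (6) holds on $U$ with absolute convergence.

**Theorem 1.** *For every Gaussian mixture, every $M$ and every envelope $\psi$, property (D) holds if and only if $\Pi$ is finite and continuous on $\mathcal K$.*

*Moreover, if $\Pi$ takes the value $\infty$ or is discontinuous at $\mathbb R^m$, then $\Phi\notin C^1(U)$ for some admissible $g$.*

For scale mixtures the criterion can be read off at once. Sufficient conditions of the following kind are known for elliptical laws [9], so the new point is necessity.

**Corollary 1.** *Let $\xi=\mu+CLZ$ with $C>0$ scalar and $\mu\in M$. Let $q(r):=\mathbb E[\chi_0(r/C)/C]$ be the density of $C\|Z\|$. For an envelope of the form $\psi(z)=\Psi(\|L^{-1}(z-\mu)\|)$, property (D) holds if and only if $r\Psi(r)q(r)\to0$ as $r\to\infty$.*

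*Proof.* Take $z_0=\mu$. By (3), $\Pi(K)$ is the average over the sphere of $r\Psi(r)q(r)$ at $r=\rho(v)$, with the value $0$ when $\rho(v)=\infty$. The function $rq(r)$ is bounded and continuous. Sufficiency therefore follows by bounded convergence. For necessity, let $r\to\infty$ in $K=\mu+L\mathbb B_r$. ∎

Without this symmetry, a decay condition is no longer enough. For a component $c$, let $\sigma_c^2$ be the largest eigenvalue of its covariance and $d_c$ the multiplicity of that eigenvalue. Let $\alpha_c$ be the norm of the orthogonal projection of $\mu_c$ onto the corresponding eigenspace. For a monotone radial envelope, put
$$\varepsilon_c(r):=\Psi(r)\,r^{\kappa_c}\exp\Big(-\frac{(r-\alpha_c)^2}{2\sigma_c^2}\Big),\qquad \kappa_c:=\begin{cases}d_c,&\alpha_c=0,\\ (d_c+1)/2,&\alpha_c>0.\end{cases}\tag{7}$$
Call the component *round* if $m=1$ or if its law is $\mathcal N(0,\sigma_c^2I_m)$.

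**Theorem 2.** *Let $\xi$ be a finite Gaussian mixture with positive weights, and let $\psi$ be a monotone radial envelope. For any $M$, the following are equivalent.*

1. *$\Phi$ is $C^1$ for every admissible $g$.*
2. *Property (D) holds.*
3. *Every component satisfies $\varepsilon_c(r)\to0$ as $r\to\infty$, and every component that is not round also satisfies*
$$\int_1^\infty\varepsilon_c(r)\,\frac{dr}{r}<\infty.\tag{8}$$

For arbitrary mixtures, each of the hypotheses of [2] has a sharp form. Let
$$D_c:=\min_{a\in M}\|L_c^{-1}(\mu_c-a)\|$$
be the Mahalanobis distance from the mean of component $c$ to $M$. In the setting of [2], $D_c=0$.

**Theorem 3.**

**(a) Feasibility of the means.** *If $\mathbb E[(1+D_C)e^{b\|\xi\|}]<\infty$ for all $b>0$, then (D) holds for every exponential envelope. Under (H1), this assumption is just $\mathbb E D_C<\infty$. For a polynomial envelope $\psi$, it suffices that $\mathbb E[(1+D_C)\psi(\xi)]<\infty$.*

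*Conversely, take $M=\{0\}$ and any law on $[1,\infty)$ with infinite mean. There are a mixture satisfying (H1), with $D_C$ of that law, and an affine admissible $g$ for which $\Phi$ is not differentiable.*

**(b) Boundedness.** *Suppose that all means lie in $M$. Then $\Phi$ is $C^1$ for every exponential envelope and every admissible $g$ if and only if $\mathbb E\exp(b\|L_C\|^2)<\infty$ for all $b>0$. In that case (D) holds for these envelopes.*

**(c) Growth.** *Fix $\eta_0>0$ and a monotone radial envelope $\psi$. The statement of [2, Theorem 1], for mixtures satisfying (H1) with this $\eta_0$, remains true with $\psi(z)$ in place of $e^{b\|z\|}$ if and only if*
$$\Psi(r)=o\big(r^{-m}e^{r^2/(2\eta_0^2)}\big)\qquad(r\to\infty).$$

The necessity statements concern the class of all admissible constraints. A particular constraint may give a smooth $\Phi$ even when the criterion fails.

## 4 Approximation via Monte Carlo Simulation: Exact Conditions

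Fix the anchors, and let $(C_i,V_i)$ be independent copies of $(C,V)$. Define
$$\Phi_N(x):=\frac1N\sum_{i=1}^Ne_{C_i}(x,V_i).\tag{9}$$
Each term is a conditional expectation of the indicator of $\{g(x,\xi)\le0\}$. Hence $\Phi_N(x)$ is unbiased, and its variance is at most that of the empirical frequency.

**Definition 3.** *Property (A)* holds for $(M,\psi)$ if the following is true for every admissible $g$. The function $\Phi$ is $C^1$ and, almost surely, all $\Phi_N$ are $C^1$ and $(\Phi_N,\nabla\Phi_N)\to(\Phi,\nabla\Phi)$ uniformly on compact subsets of $U$.

For $r,\delta>0$, put
$$T_{c,v}(r):=r\chi_{\langle\beta_c,v\rangle}(r)\,\psi(a_c+rL_cv),$$
$$H_\delta(c,v):=\sup\{T_{c,v}(r):r>0,\ \operatorname{dist}(a_c+rL_cv,M)>\delta\}.$$
The supremum can be taken over rational $r$, so $H_\delta$ is measurable.

**Theorem 4.** *For every Gaussian mixture, every $M$, every choice of anchors and every envelope, property (A) holds if and only if*
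$$\lim_{r\to\infty}T_{C,V}(r)=0\ \text{ a.s.}\qquad\text{and}\qquad\mathbb E\,H_\delta(C,V)<\infty\ \text{ for all }\delta>0.\tag{10}$$
*In that case (D) also holds.*

For the usual growth conditions, (10) is a moment condition.

**Corollary 2.** *For a polynomial envelope $\psi$, property (A) is equivalent to*
$$\mathbb E\big[(1+R)\,\psi(\xi)\,\mathbf 1_{\{\operatorname{dist}(\xi,M)>\delta\}}\big]<\infty\qquad\text{for all }\delta>0.\tag{11}$$
*Property (A) holds for all exponential envelopes if and only if (11) holds for all of them. If the anchors attain the minimum defining $D_c$, then the moment assumptions of Theorem 3(a) imply (A).*

## 5 Examples

**Infeasible means.** Consider the mixture of [2, Section 5]. The variable $C$ has density proportional to $(1-c^2)^{\vartheta-1}$ on $(-1,1)$, where $\vartheta>0$, and
$$\xi=(0,C)+\sqrt{1-C^2}\,Z\in\mathbb R^2 .$$
Hypothesis (H2) requires the whole segment $\{0\}\times[-1,1]$ to be strictly feasible. Take instead $M=\{z_0\}$, with $z_0$ arbitrary. Then $D_C\lesssim(1-C^2)^{-1/2}$, and this bound is integrable exactly when $\vartheta>1/2$. For such $\vartheta$, properties (D) and (A) hold for all exponential envelopes.

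This includes the range $1/2<\vartheta\le1$, in which $f(0,\pm1)=\infty$ and the density is not locally bounded. The threshold is exact. For $\vartheta\le1/2$ and $g(x,z)=z_1-x$, Fatou's lemma shows that the difference quotients of $\Phi$ at $0$ tend to $\infty$.

**The anchors must move.** Let $\xi\sim\mathcal N(0,I_2)$ and $g(x,z)=z_1-x$. If the rays start at the mean, then the conditional probability along any direction with $v_1\ne0$ changes by $O(x^2)$ near $x=0$. Averaging its derivatives gives $0$, whereas $\Phi'(0)=(2\pi)^{-1/2}$. So the formula of [2] can be false without (H2).

**Critical growth.** Let $m\ge2$. Theorem 2 gives the following thresholds.

| Law of $\xi$ | $\Psi(r)$ for large $r$ | (D) holds exactly when |
|---|---|---|
| $\mathcal N(0,I_m)$ | $r^{-m}(\log r)^{-t}e^{r^2/2}$ | $t>0$ |
| $\mathcal N(\mu,I_m)$, $\mu$ a unit vector | $r^{-(m+1)/2}(\log r)^{-t}e^{(r-1)^2/2}$ | $t>1$ |
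| $\mathcal N(0,\operatorname{diag}(1,\frac12,\dots,\frac12))$ | $r^{-1}(\log r)^{-t}e^{r^2/2}$ | $t>1$ |

In the last row, the bound of [5] is $r^{-m}e^{r^2/2}$.

## Appendix A: Differentiability of the Probability Function

We use three facts about finite convex functions on $\mathbb R^m$ [7, Theorems 10.8, 25.5 and 25.7]:

- Pointwise convergence to a finite function is locally uniform.
- A differentiable convex function is $C^1$.
- If differentiable convex functions converge pointwise to a differentiable one, then their gradients converge locally uniformly.

For admissible $g$, put $J:=-\nabla_xg/\langle\nabla_zg,z-z_0\rangle$ on $\{g=0\}$. The last expression in (6) equals $\int Jf\,d\nu_{K(x)}$. By (2), $\|J\|\lesssim\psi$ for $x$ in a compact subset of $U$.

**Lemma 1.** *Let $g$ be admissible and let $u\in C_c(\mathbb R^m)$. The maps $x\mapsto K(x)$ and $K\mapsto\int u\,d\nu_K$ are continuous. The function $\Phi_u(x):=\int_{K(x)}u\,dz$ is $C^1$, and $\nabla\Phi_u(x)=\int Ju\,d\nu_{K(x)}$.*

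*Proof.* Let $\rho(x,v):=\sup\{r:z_0+rv\in K(x)\}$. The value $g(x,z_0+rv)$ is negative for $0\le r<\rho(x,v)$ and positive for $r>\rho(x,v)$. Hence $\rho(\cdot,v)$ is continuous with values in $(0,\infty]$, which proves the first claim. The second follows from (3) by bounded convergence.

Finally,
$$\Phi_u(x)=\int_{\mathbb S^{m-1}}\int_0^{\rho(x,v)}u(z_0+rv)\,r^{m-1}\,dr\,dv .$$
Near a point where $\rho=\infty$, the inner integral is constant in $x$. Elsewhere $\nabla_x\rho=\rho J$, so the inner integral has gradient $\rho^muJ$. These gradients are bounded uniformly in $v$, locally in $x$. We may therefore differentiate under the integral and apply (3). ∎

Since $f$ is lower semicontinuous, we can fix $f_j\in C_c(\mathbb R^m)$ with $0\le f_j\uparrow f$ pointwise. The functions $\Pi_j(K):=\int\psi f_j\,d\nu_K$ are continuous and increase to $\Pi$.

The next lemma builds a single admissible constraint from a sequence of convex sets.

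**Lemma 2.** *Let $K_j\to K$ in $\mathcal K$. Let $u_j\in C_c^\infty(\mathbb R^m)$ satisfy $0\le u_j\le\psi$ and $u_j\to0$ locally uniformly. Suppose that, for some $\eta\in(0,\infty]$,*
$$\liminf_{j\to\infty}\int(1+u_j)(f-f_j)\,d\nu_{K_j}\ge\eta.\tag{12}$$
*Then there is an admissible $g$, with $0\in U\subset\mathbb R^2$, $K(0)=K$ and $\partial_{x_2}g(0,\cdot)=-1$, such that either $\Phi\notin C^1(U)$ or*
$$\partial_{x_2}(\Phi-\Phi_{f_i})(0)\ge\eta/\sqrt2\qquad\text{for all }i.\tag{13}$$

*Proof.* Passing to a subsequence of $(K_j,u_j)$ and renumbering it preserves (12), because $f-f_j$ decreases with $j$.

**Step 1: Defining functions.** Put $\Lambda(t):=\sqrt{1+t^2}$ and, for small $\epsilon_j>0$,
$$G:=\Lambda(p_K)-\sqrt2,\qquad G_j:=\Lambda(p_{K_j})+\epsilon_j\Lambda(\|\cdot-z_0\|)-\sqrt2 .$$
The gauges are Lipschitz, and they are differentiable where they are positive. Since $\Lambda'(0)=0$, the convex functions $G$ and $G_j$ are differentiable everywhere, hence $C^1$.

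For fixed $j$, the set $K_j':=\{G_j\le0\}$ belongs to $\mathcal K$ for small $\epsilon_j$, and it tends to $K_j$ as $\epsilon_j\downarrow0$. The integrand in (12) is lower semicontinuous. By (3) and Fatou's lemma, we can choose $\epsilon_j\to0$ so that (12) holds with $K_j'$ in place of $K_j$. Since $t\Lambda'(t)\le\Lambda(t)$,
$$0<\langle\nabla G_j(z),z-z_0\rangle\le\sqrt2\qquad\text{on }\partial K_j'.\tag{14}$$

Put $s_j:=4^{-j}$. The gauges converge locally uniformly and are positively homogeneous about $z_0$. After passing to a subsequence, we thus have
$$|G_j-G|\le s_j^2(1+\|z\|).$$

**Step 2: The constraint.** The Hessian of $\Lambda(\|\cdot-z_0\|)$ is uniformly positive definite on the support of $u_j$. So there is $t_j>0$ such that $t_j\max u_j\le s_j^2$ and $G_j+tu_j$ is convex for $|t|\le t_j$.

Take $\theta\in C_c^\infty((\frac12,\frac32))$ with $0\le\theta\le1$ and $\theta(1)=1$. Define $g(x,z):=G(z)-x_2+S(x,z)$, where
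$$S(x,z):=\sum_{j\ge1}\theta(x_1/s_j)\Big[G_j(z)-G(z)-t_j\sin(x_2/t_j)\,u_j(z)\Big].$$
At most one term is nonzero for each $x$. Hence $g(x,\cdot)+x_2$ is a convex combination of two convex $C^1$ functions. Furthermore,
$$|S|\lesssim x_1^2(1+\|z\|),\qquad|\partial_{x_1}S|\lesssim|x_1|(1+\|z\|),\qquad|\partial_{x_2}S|\le\sum_j\theta(x_1/s_j)u_j(z).$$
These bounds show that $g$ and $\nabla_xg$ are continuous, also at $x_1=0$, where $\nabla_xS=0$. The third fact above gives the joint continuity of $\nabla_zg$. The same bounds give $\|\nabla_xg\|\lesssim\psi$ for bounded $x$. Since $G<0$ on the compact set $M$, the function $g$ is admissible on a neighborhood $U$ of $0$.

**Step 3: The lower bound.** Suppose that $\Phi\in C^1(U)$, and let $x^j:=(s_j,0)$ with $j$ large. Then $K(x^j)=K_j'$ and $\partial_{x_2}g(x^j,\cdot)=-1-u_j$. By (14), the second coordinate of $J$ satisfies $J_2\ge(1+u_j)/\sqrt2$ on $\partial K_j'$.

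The set $K(s_j,x_2)$ increases with $x_2$ for $|x_2|<t_j$. Therefore $\partial_{x_2}(\Phi-\Phi_{f_k})(x^j)\ge0$ for every $k$. Lemma 1 and monotone convergence give $\partial_{x_2}\Phi(x^j)\ge\int J_2f\,d\nu_{K_j'}$. Consequently, for $j\ge i$,
$$\partial_{x_2}(\Phi-\Phi_{f_i})(x^j)\ge\frac1{\sqrt2}\int(1+u_j)(f-f_j)\,d\nu_{K_j'} .$$
Letting $j\to\infty$ proves (13). ∎

*Proof of Theorem 1.* Suppose that $\Pi$ is finite and continuous. Let $g$ be admissible and let $X\subset U$ be compact. By Lemma 1 and Dini's theorem, $\Pi_j(K(x))\to\Pi(K(x))$ uniformly on $X$. The integral in (6) converges absolutely, and on $X$
$$\Big\|\int Jf\,d\nu_{K(x)}-\nabla\Phi_{f_j}(x)\Big\|\lesssim\Pi(K(x))-\Pi_j(K(x)).$$
Since $\Phi_{f_j}\to\Phi$ pointwise, property (D) follows.

Next, suppose that $\Pi(K)=\infty$. Then $\int\psi(f-f_j)\,d\nu_K=\infty$ for every $j$. Choose $u_j\in C_c^\infty$ with $0\le u_j\le\psi/j$ and $\int u_j(f-f_j)\,d\nu_K\ge j$. Lemma 2 applies with $K_j=K$ and $\eta=\infty$. As (13) is then impossible, $\Phi\notin C^1(U)$.

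Finally, suppose that $\Pi(K)<\infty$ and that $\Pi$ is discontinuous at $K$. The function $\Pi=\sup_j\Pi_j$ is lower semicontinuous. So there are $\eta>0$ and $K_l\to K$ with $\Pi(K_l)\ge\Pi(K)+4\eta$. For fixed $j$, we have $\Pi_j(K_l)\to\Pi_j(K)\le\Pi(K)$. After passing to a subsequence, we may therefore assume that
$$\int\psi\,d\lambda_j\ge3\eta,\qquad\text{where }d\lambda_j:=(f-f_j)\,d\nu_{K_j}.$$

If $\limsup_j\lambda_j(\mathbb R^m)>0$, then (12) holds along a subsequence with $u_j=0$ and a possibly smaller $\eta>0$. Otherwise there are radii $r_j\to\infty$ with $\int_{\mathbb B_{r_j}}\psi\,d\lambda_j\to0$. For large $j$, choose $u_j\in C_c^\infty(\mathbb R^m\setminus\mathbb B_{r_j})$ with $0\le u_j\le\psi$ and $\int u_j\,d\lambda_j\ge\eta$. In both cases Lemma 2 provides a constraint $g$.

If (D) held, then (6) at $x=0$ and monotone convergence would make the left side of (13) tend to $0$ as $i\to\infty$. This is a contradiction. If $K=\mathbb R^m$, then $x=0$ maximizes both $\Phi$ and $\Phi_{f_i}$. In that case (13) is impossible, so $\Phi\notin C^1(U)$. ∎

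## Appendix B: Critical Growth for Finite Mixtures

Fix one component and drop the index $c$. After a rotation and a dilation, which do not affect condition 3 of Theorem 2, we may assume the following. We have $\sigma=1$ and $z=(y,w)\in\mathbb R^d\times\mathbb R^{m-d}$, the first factor is the top eigenspace, and the mean of $y$ is $\alpha\mathbf e_1$. If $d=m$, the variable $w$ is absent.

Write $r=\|z\|$, $z_0=(y_0,w_0)$ and $\mathbf n=(\mathbf n_y,\mathbf n_w)$. Constants may depend on the component and on $M$. Substituting $\|y\|^2=r^2-\|w\|^2$ in the density gives
$$\psi(z)h(z)=\mathrm{const}\cdot\varepsilon(r)\,r^{-\kappa}\,W(z),\qquad W(z):=e^{-\alpha(r-y_1)-Q(w)}.\tag{15}$$
Here $Q$ is a quadratic polynomial. Its Hessian is positive definite, because the covariance of $w$ has all its eigenvalues below $1$.

For $\tau\ge1$, we have $\int_{\mathbb S^{d-1}}e^{-\alpha\tau(1-v_1)}dv\asymp\tau^{\kappa-d}$. For fixed $w$, write $y=\tau v$ with $\tau=(r^2-\|w\|^2)^{1/2}$, so that $dy=r\tau^{d-2}\,dr\,dv$. If $r\ge2$ and $\|w\|\le r/2$, then
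$$r\tau^{d-2}\int_{\mathbb S^{d-1}}W(\tau v,w)\,dv\asymp r^{\kappa-1}e^{-\alpha(r-\tau)-Q(w)},\qquad0\le r-\tau\le\|w\|.\tag{16}$$
Where $\|w\|>r/2$, the function $W$ is exponentially small in $r^2$. Integrating in $w$, we obtain for large $r$
$$\int_{\partial\mathbb B_r}W\,d\mathcal H\asymp\int_{\partial\mathbb B_r}(1+\|w\|)^2\,W\,d\mathcal H\asymp r^{\kappa-1}.\tag{17}$$

The main estimate is uniform over convex sets.

**Lemma 3.** *For all sufficiently large $\bar r$,*
$$\sup_{K\in\mathcal K}\int_{\{r>\bar r\}}\psi h\,d\nu_K\lesssim\sup_{r>\bar r}\varepsilon(r)+\int_{\bar r}^\infty\varepsilon(r)\,\frac{dr}r,$$
*with a constant independent of $\bar r$. For a round component, the last integral can be omitted.*

*Proof.* Denote the two terms on the right by $E_\infty$ and $E_1$, and put $\bar\psi:=\psi\mathbf 1_{\{r>\bar r\}}$. For $K\in\mathcal K$, the integral on the left is at most $I_0+\sum_{i>d}I_i$, where
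$$I_0:=\int_{\partial K}\bar\psi h\,\langle y-y_0,\mathbf n_y\rangle_+\,d\mathcal H,\qquad I_i:=\int_{\partial K}\bar\psi h\,|z_i-z_{0,i}|\,|\mathbf n_i|\,d\mathcal H .$$

**Claim 1: $I_i\lesssim E_1$ for $i>d$.**

Put $F_i:=(z_i-z_{0,i})h$. From any point $z$, follow a half-line parallel to $\mathbf e_i$ along which $|z_i|$ increases. On it, $\bar\psi$ is nondecreasing and $F_i$ tends to $0$. Hence $\bar\psi(z)|F_i(z)|$ is at most the integral of $\bar\psi|\partial_iF_i|$ over the whole line.

By convexity, this line contains at most two points of $\partial K$ with $\mathbf n_i\ne0$. The area formula, (15) and (17) give
$$I_i\le2\int\bar\psi\,|\partial_iF_i|\,dz\lesssim\int\bar\psi\,(1+\|w\|)^2h\,dz\lesssim E_1 .$$

**Claim 2: $I_0\lesssim E_\infty$ if $\alpha=0$ or $d=1$.**

A boundary point with $\langle y-y_0,\mathbf n_y\rangle>0$ is the last point of $K$ on its ray $\{(y_0+\varrho v,w):\varrho>0\}$. Call it an *exit point*. For any $\alpha$ and $d$, the area formula gives
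$$I_0=\int_{\mathbb R^{m-d}}\int_{\mathbb S^{d-1}}(\bar\psi h)(y_0+\varrho v,w)\,\varrho^d\,dv\,dw.\tag{18}$$
Here $\varrho=\varrho(v,w)$ is the parameter of the exit point, and the integrand is $0$ if there is none. For large $\bar r$, we have $\varrho\le2r$ wherever the integrand is nonzero.

Under the hypothesis of the claim, $\kappa=d$. By (15), the integrand is then $\lesssim E_\infty e^{-Q(w)}$, which proves the claim. This also settles the round case, in which $d=m$ and there are no terms $I_i$ with $i>d$.

**Claim 3: $I_0\lesssim E_\infty+E_1$ if $\alpha>0$ and $d\ge2$.**

Write $y-y_0=t\mathbf e_1+\ell\omega$, where $\ell\ge0$ and $\omega$ is a unit vector orthogonal to $\mathbf e_1$. Call a point with $r>\bar r$ *axial* if $\max\{\ell,\|w\|\}<t$.

At the other points with $r>\bar r$, we have $t\le(r+\|y_0\|)/\sqrt2$. Hence $r-y_1\ge r/5$ when $\bar r$ is large. The integrand of (18) is again $\lesssim E_\infty e^{-Q(w)}$ there, so these points contribute $\lesssim E_\infty$.

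At axial points, put $s:=\ell/t$. For large $\bar r$, we have $t/2\le r\le2t$, $t\ge4\|y_0\|$, and
$$r-y_1\ge\frac{\|y\|^2-y_1^2}{2r}\ge\frac{\ell^2/2-\|y_0\|^2}{2r}\ge\frac{ts^2}8-1 .$$
In these coordinates, $\varrho^d\,dv=t^ds^{d-2}\,ds\,d\omega$. In view of (15) and the integrability of $e^{-Q}$, it suffices to prove, uniformly in $(w,\omega)$, that
$$\int\varepsilon(r)\,F(ts^2)\,\frac{ds}s\lesssim E_\infty+E_1,\qquad F(\zeta):=\zeta^{(d-1)/2}e^{-\alpha\zeta/8}.\tag{19}$$
The integral runs over those $s\in(0,1)$ whose ray has an axial exit point.

Fix $(w,\omega)$ and define
$$P(s):=\inf\{1/t:t>0,\ (y_0+t\mathbf e_1+ts\omega,w)\in K\}.$$
The map $(t,\ell)\mapsto(\ell/t,1/t)$ sends convex subsets of $\{t>0\}$ to convex sets, so $P$ is convex. At an exit point, $t=1/P(s)$.

We work in the interior of the interval $\{s\in(0,1):P(s)<\infty\}$ and use right derivatives. There $P$ is locally Lipschitz, and $sP'-P$ is nondecreasing. Thus the interval splits into an initial part, where $sP'\le P$, and a final part, where $sP'>P$. Points with $P=0$ do not contribute to (19).

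On the initial part, $P/s$ is nonincreasing, so $\{P>0\}$ is a subinterval. On it, $\zeta:=s^2/P(s)$ satisfies $\zeta'/\zeta\ge1/s$. Its contribution to (19) is therefore at most
$$E_\infty\int_0^\infty F(\zeta)\,\frac{d\zeta}\zeta\lesssim E_\infty,$$
where the integral is finite because $d\ge2$.

On the final part, $P$ is increasing. Where $P>0$, the functions $t=1/P$ and $\ell=st$ satisfy $t'<-t/s$ and $t'\le\ell'<0$. On the subinterval where $t\ge4\|y_0\|$, the radius $r=\|(y_0+t\mathbf e_1+\ell\omega,w)\|$ satisfies
$$rr'=tt'+\ell\ell'+\langle y_0,t'\mathbf e_1+\ell'\omega\rangle\le tt'+2\|y_0\|\,|t'|\le\tfrac12tt'<0 .$$
So $r$ is strictly decreasing on this subinterval, which contains every axial exit point of the final part. At those points,
$$-\frac{r'}r\ge\frac{t^2}{2r^2s}\ge\frac1{8s}.$$
Changing variables from $s$ to $r$ bounds their contribution by $8E_1\sup F$. This proves (19) and the lemma. ∎

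*Proof of Theorem 2.* Clearly 2 implies 1.

Assume 3. By Lemma 3, applied to each of the finitely many components,
$$\sup_{K\in\mathcal K}\int_{\{r>\bar r\}}\psi f\,d\nu_K\to0\qquad(\bar r\to\infty).$$
Since $\psi f$ is continuous, $\Pi$ is a uniform limit of functions $K\mapsto\int u\,d\nu_K$ with $u\in C_c$. It is therefore finite and continuous, and Theorem 1 gives 2.

Assume 1. By the second part of Theorem 1, $\Pi$ is finite and $\Pi(\mathbb B_r)\to0$ as $r\to\infty$. Fix a component, so that $f\gtrsim h$. For large $r$, (15) and (17) give
$$\Pi(\mathbb B_r)\gtrsim(r-\|z_0\|)\,\varepsilon(r)\,r^{-\kappa}r^{\kappa-1}\gtrsim\varepsilon(r).$$
Hence $\varepsilon(r)\to0$. If the component is not round, there are two cases.

If $d<m$, take the half-space $K=\{z_m\le B\}$, with $B$ so large that $K\in\mathcal K$. Its cone measure is a positive multiple of Lebesgue measure on $\{z_m=B\}$. Restrict the remaining coordinates of $w$ to the unit ball, and integrate in $y$ using (15) and (16). This gives $\Pi(K)\gtrsim\int_{\bar r}^\infty\varepsilon(r)\,dr/r$ for large $\bar r$.

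If $d=m$, then $m\ge2$ and $\alpha>0$. Take the solid paraboloid $K=\{\|z\|-z_1\le B\}$, again with $B$ large. Its boundary is the graph $z_1=(\|z'\|^2-B^2)/(2B)$ over $z'\in\mathbb R^{m-1}$. On this graph $W$ is constant, $r=(\|z'\|^2+B^2)/(2B)$, and
$$d\nu_K=\langle z-z_0,(-1,z'/B)\rangle\,dz'=\big(r+O(\sqrt r)\big)\,dz' .$$
Polar coordinates in $z'$ give, for large $\bar r$,
$$\Pi(K)\gtrsim\int_{\bar r}^\infty\varepsilon(r)\,r^{-(m+1)/2}\cdot r\cdot r^{(m-3)/2}\,dr=\int_{\bar r}^\infty\varepsilon(r)\,\frac{dr}r .$$

In both cases, the finiteness of $\Pi(K)$ proves (8). ∎

## Appendix C: Monte Carlo Approximation and Moment Conditions

*Proof of Theorem 4.* **Sufficiency.** Assume (10). Let $g$ be admissible and let $X\subset U$ be a closed ball. There are $\gamma,\delta>0$ such that $g\le-\gamma$ on $X\times(M+\mathbb B_\delta)$. By (2) and (5), whenever $x\in X$ and $\rho_c(x,v)<\infty$,
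$$\|\nabla_xe_c(x,v)\|\le\frac A\gamma\,T_{c,v}(\rho_c(x,v))\le\frac A\gamma\,H_\delta(c,v).\tag{20}$$

Fix $(c,v)$ with $T_{c,v}(r)\to0$. As in Lemma 1, $\rho_c(\cdot,v)$ is continuous with values in $(0,\infty]$. Hence $e_c(\cdot,v)$ is continuous. By (20), so is the expression (5), extended by zero.

On the relatively closed set $\{\rho_c(\cdot,v)=\infty\}$, we have $e_c=1$. Join a point of this set to a nearby point outside it, and apply the mean value theorem to the part of the segment after its last point in the set. This shows that $e_c(\cdot,v)$ has derivative zero on the set. Thus $e_c(\cdot,v)$ is $C^1$.

The bound (20) is integrable, so differentiation under the expectation gives (D). The strong law of large numbers holds for independent, identically distributed elements of a separable Banach space with integrable norm [6, Corollary 7.10]. Apply it to $(e_{C_i}(\cdot,V_i),\nabla_xe_{C_i}(\cdot,V_i))$ in the space of continuous functions on $X$. The interiors of countably many such balls cover $U$, so (A) follows.

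**Necessity.** Assume (A) and fix $\delta>0$. We construct a constraint whose boundary passes through every point at distance more than $\delta$ from $M$, with $\|\nabla_xg\|\ge\psi/2$ there.

Define $l>0$ by $l^{-2}=\Lambda(\delta)-1$, and put
$$G(z):=\Lambda(\operatorname{dist}(z,M))-1+\epsilon\Lambda(\|z\|),$$
with $\epsilon>0$ so small that $G<l^{-2}$ on $M$. The function $G$ is convex, $C^1$ and Lipschitz, and $G(z)\asymp1+\|z\|$.

Take smooth functions $\theta_j\ge0$, $j\ge0$, supported in $[2^{-j-1}l,2^{-j+1}l]$, whose sum is at most $1$ and equals $1$ on $(0,l]$. The sets $Y_j:=\{z:G(z)^{-1/2}\in\operatorname{supp}\theta_j\}$ are compact and eventually leave every bounded set. Choose $u_j\in C_c^\infty$, supported in $Y_j+\mathbb B_1$, with $0\le u_j\le\psi$ and $u_j\ge\psi/2$ on $Y_j$.

Choose $t_j>0$ so small that $t_j\max|\theta_j'|\le2^{-j}$, and that $x_1^2G+tu_j$ is convex whenever $x_1\in\operatorname{supp}\theta_j$ and $|t|\le t_j$. The term $\epsilon\Lambda(\|z\|)$ makes this possible. Define
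$$g(x,z):=x_1^2G(z)-1+\sum_j\theta_j(x_1)\,t_j\sin(x_2/t_j)\,u_j(z).$$
The sum is locally finite in $z$, so $g$ is $C^1$. The function $g(x,\cdot)+1$ is a convex combination of convex functions, and $\|\nabla_xg\|\lesssim\psi$ for bounded $x$. Also, $g<0$ on $X\times M$, where $X:=[0,l]\times\{0\}$. Hence $g$ is admissible on a neighborhood of $X$.

Let $z=a_c+rL_cv$ satisfy $\operatorname{dist}(z,M)>\delta$. Then $x:=(G(z)^{-1/2},0)$ lies in $X$, and $\rho_c(x,v)=r$. At $(x,z)$,
$$\partial_{x_2}g\ge\frac{\psi(z)}2,\qquad\langle\nabla_zg,z-a_c\rangle=\frac{\langle\nabla G(z),z-a_c\rangle}{G(z)}\lesssim1 .$$
By (5), uniformly in $(c,v,r)$,
$$\|\nabla_xe_c(x,v)\|\gtrsim T_{c,v}(r).\tag{21}$$

As $r\to\infty$, the point $x$ tends to $0$, where $e_c(\cdot,v)$ attains its maximum $1$. Since $\Phi_1$ is almost surely $C^1$, (21) gives the first condition in (10).

Uniform convergence of $\nabla\Phi_N$ on $X$ implies that
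$$\frac1N\nabla_xe_{C_N}(\cdot,V_N)=\nabla\Phi_N-\frac{N-1}N\nabla\Phi_{N-1}\to0$$
uniformly on $X$. By (21), $H_\delta(C_N,V_N)/N\to0$ almost surely. As in the classical converse of the strong law, the second Borel–Cantelli lemma gives $\sum_N\mathbb P(H_\delta(C,V)>N)<\infty$. Thus $\mathbb EH_\delta(C,V)<\infty$. ∎

To evaluate (10), we need an estimate that is uniform in the parameter $s$.

**Lemma 4.** *Let $1<\lambda\le2$ and $s\in\mathbb R$, and let $u\ge0$ be nondecreasing on $(0,\infty)$. With constants depending only on $m$ and $\lambda$,*
$$\int_0^\infty(1+r)\,u(r/\lambda)\,\chi_s(r)\,dr\lesssim\sup_{r>0}\,u(r)\,r\chi_s(r)\lesssim\int_0^\infty(1+r)\,u(\lambda r)\,\chi_s(r)\,dr .$$

*Proof.* Put $k(r):=r\chi_s(r)$ and $H:=\sup uk$. We have $rk'(r)/k(r)=m+r(s-r)$. So $k$ increases up to the point $r_*>0$ defined by $s=r_*-m/r_*$, and decreases afterwards.

For the upper bound, it suffices to consider $r\ge r_*$, so that $r>s$. Put $\eta:=(\log\lambda)/(1+r)$. For $t\in[re^{-\eta},r]$,
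$$\frac{tk'(t)}{k(t)}\le m+r(r-t)\le m+r^2\eta .$$
Hence $k(t)\ge e^{-m-1}k(r)$ on this interval. There we also have $u(\lambda t)\ge u(r)$ and $1+t\ge(1+r)/2$. The interval has measure $\eta$ for $dt/t$. So the right-hand integral is at least $\frac12e^{-m-1}(\log\lambda)\,u(r)k(r)$.

For the lower bound, we use the identity
$$k(r_*y)=k(r_*)\,y^me^{-m(y-1)}e^{-r_*^2(y-1)^2/2},\qquad y>0.$$
Together with $\int k(r)\,dr/r=1$, it gives $k(r_*)\gtrsim1+r_*$. The range $r\le\lambda r_*$ therefore contributes at most $(1+2r_*)u(r_*)\lesssim H$ to the left-hand integral.

In the remaining range, write $r=\lambda r_*y$ with $y\ge1$, and use $u(r_*y)\le H/k(r_*y)$. By the identity, this range contributes at most
$$H\lambda^m\int_1^\infty(1+2r_*y)\,e^{-(\lambda-1)^2r_*^2y^2/2}\,e^{-m(\lambda-1)y}\,\frac{dy}y\lesssim H.$$
This completes the proof. ∎

*Proof of Corollary 2.* For polynomial and exponential envelopes, $T_{c,v}(r)\to0$ always holds. Fix $\delta>0$ and $(c,v)$, and put $z(r):=a_c+rL_cv$ and $\Delta(r):=\operatorname{dist}(z(r),M)$.

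The function $\Delta$ is convex and vanishes at $0$, so it is nondecreasing on $[0,\infty)$. Moreover,
$$\Delta(\lambda r)\le\lambda\Delta(r)+(\lambda-1)\operatorname{diam}M\qquad(\lambda>1).$$
We can thus choose $\lambda\in(1,2]$, depending only on $\delta$ and $M$, such that
$$\Delta(\lambda r)>\delta\ \Rightarrow\ \Delta(r)>\delta/2,\qquad\Delta(r)>2\delta\ \Rightarrow\ \Delta(r/\lambda)>\delta .$$

Since $M$ is bounded, $\psi(z(r))\asymp\Psi(r\|L_cv\|)$ uniformly in $(c,v,r)$. Apply Lemma 4 to $u(r):=\Psi(r\|L_cv\|)\mathbf 1_{\{\Delta(r)>\delta\}}$ and take expectations over $(C,V)$. Writing $\mathcal E(\psi,\delta)$ for the expectation in (11), we obtain
$$\mathcal E(\psi_-,2\delta)\lesssim\mathbb EH_\delta(C,V)\lesssim\mathcal E(\psi_+,\delta/2).$$
Here $\psi_\pm=\psi$ in the polynomial case. For $\psi=e^{b\|z\|}$, we take $\psi_-=e^{b\|z\|/2}$ and $\psi_+=e^{2b\|z\|}$. Both equivalences now follow from Theorem 4.

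For the last assertion, the minimizer defining $D_c$ is unique and continuous in $(\mu_c,L_c)$, hence measurable in $c$. With these anchors, $R\le D_C+\|Z\|$. It remains to see that $\mathbb E[\|Z\|\psi(\xi)]<\infty$. In the exponential case, this follows from the Cauchy–Schwarz inequality. In the polynomial case, apply that inequality conditionally on $C$ and use
$$\mathbb E[\psi(\xi)^2\mid C]^{1/2}\asymp(1+\|\mu_C\|+\|L_C\|)^k\asymp\mathbb E[\psi(\xi)\mid C].$$
Thus (11) holds in both cases. ∎

*Proof of Theorem 3.* (a) Corollary 2 gives (A), and Theorem 4 then gives (D). Under (H1), $\mathbb E[e^{b\|\xi\|}\mid C]$ lies between $1$ and a constant, so the assumption reduces to $\mathbb ED_C<\infty$.

For the converse, let $C\ge1$ have the given law. Take $\xi=\mathbf e_1+Z/C$ and $g(x,z)=z_1-1-x$ for $|x|<1$. Then $D_C=C$ and $\Phi(x)=\mathbb P(Z_1\le Cx)$. By Fatou's lemma,
$$\liminf_{x\downarrow0}\frac{\Phi(x)-\Phi(0)}x\ge\frac{\mathbb EC}{\sqrt{2\pi}}=\infty .$$

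(b) Project onto a top eigenvector of the covariance for the lower bound below, and use $b\|L_C\|\|Z\|\le b^2\|L_C\|^2+\|Z\|^2/4$ for the upper bound. Since the means are bounded, we get for each $b>0$
$$e^{b^2\|L_C\|^2/2}\lesssim\mathbb E[e^{b\|\xi\|}\mid C]\lesssim e^{b^2\|L_C\|^2}.$$
So the stated condition says that $\|\xi\|$ has all exponential moments. It is sufficient by (a), because $D_C=0$.

Conversely, suppose that every $\Phi$ is $C^1$. The second part of Theorem 1 gives $\Pi(\mathbb B_r)\to0$ for every exponential envelope. The density $q(r)=\int_{\partial\mathbb B_r}f\,d\mathcal H$ of $\|\xi\|$ therefore satisfies $e^{br}q(r)\to0$ for all $b$. Hence all exponential moments are finite.

(c) Under (H1) and (H2), discard a null set of components, let $M$ be the closed convex hull of the means, and take $a_c=\mu_c$. Uniformly in $(c,v)$,
$$T_{c,v}(r)\lesssim r^me^{-r^2/2}\,\Psi(\eta_0\max\{1,r\}).$$
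The stated condition makes the right side bounded and convergent to $0$. Thus (10) holds, and Theorem 4 gives (D). Necessity follows from Theorem 2, applied to $\mathcal N(0,\eta_0^2I_m)$ with $M=\{0\}$. ∎
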